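# Monotone Convergence of Policy Iteration for Average Cost Markov Decision Processes with General State Space

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of Meyn's convergence theorem for the average cost policy iteration algorithm with unbounded cost. It is assumed that the initial policy is regular and that each improvement step has a measurable solution. It is also assumed that the resolvents of the policies generated satisfy a common minorization on one set, and that off this set the resolvent-averaged cost is at least a constant $\lambda$ exceeding the initial average cost. Under these conditions a rank-one correction of the resolvent is a nonnegative kernel, and it converts Poisson's equation into a total cost equation for a single function. This function decreases at every iteration. The solvability of Poisson's equation, the regularity of each policy, the uniform lower bound on the relative value functions, and their "almost decreasing" property all follow, with explicit constants.**

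***Index Terms*—Average cost, Markov decision processes, nonnegative kernels, Poisson equation, policy iteration algorithm.**

## I. Introduction

HOWARD'S policy iteration algorithm [9] approaches the average cost control problem for a Markov decision process (MDP) by alternately solving Poisson's equation and minimizing over actions. It produces policies $w_n$, steady-state costs $\eta_n$, and relative value functions $h_n$. Accounts of the algorithm may be found in [13] and [17]. This paper concerns its convergence when the state space is general and the cost is unbounded.

The basic result in this setting is due to Meyn [12, Th. 4.4]. His hypotheses are a regular initial policy, the existence of minimizers, a growth condition on the cost, and a minorization condition on one sublevel set. He shows that every $w_n$ is regular and that the $h_n$ are uniformly bounded from below. He also shows that they decrease after an affine correction which vanishes in the limit.

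The proof in [12] obtains regularity from the drift criteria of [14]. It solves Poisson's equation by the methods of [7] and [16], together with a uniqueness theorem based on supermartingale convergence. Two further estimates on a potential kernel bound $h_n$ in terms of $h_{n-1}$, and the errors in these bounds are collected in an infinite product. Later work known to us either draws on this theorem, as in [1], or assumes a stability condition that is uniform over policies, as in [3].

We show that the algorithm is *exactly* monotone in suitable coordinates. Let $K_n$ and $c_n$ be the resolvent and the cost for $w_n$. Under the hypotheses of [12] there are constants $\lambda>\eta_0$ and $N>0$, and a probability $\nu$, with the following properties.

1) The kernel $M_n=K_n+N^{-1}(K_nc_n-\lambda)\otimes\nu$ is nonnegative.
2) In the variable $u_n=(h_n+N)/(\lambda-\eta_n)$, Poisson's equation reads $u_n=1+M_nu_n$. The constant $\eta_n$ no longer appears, and it is recovered from $\int u_n\,d\nu$.
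3) Policy improvement gives $1+M_nu_{n-1}\le u_{n-1}$, and hence $u_n\le u_{n-1}$.

The single inequality in 3) shows that the next Poisson equation is solvable, that $\eta_n\le\eta_{n-1}$, and that $h_n$ is almost decreasing. The two potential estimates, the uniqueness theorem, and the infinite product are not needed. Regularity is verified directly. The only results quoted are the standard facts which define the steady-state cost of a regular chain.

Several ingredients are borrowed. The passage to the resolvent, and the use of the previous value function as a supersolution, come from [12]. The residual kernel and its formula for the invariant probability are Nummelin's [15], [16]; see [6] and [8] for recent work, the latter without splitting. The regularity argument in the Appendix is a version of the drift argument of [14, chs. 11 and 14]. The step from a supersolution to monotonicity is the classical one for nonnegative total costs [18].

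Rank-one corrections of $I-P$ are familiar for finite chains [10], [11]. Reductions of average cost problems to discounted ones are also well known under a minorization on the whole space or a uniform bound on hitting times [4], [5], but neither condition is available here. What we have not found elsewhere is the correction in 1), in which the cost itself enters the kernel, and the exact monotonicity which results.

Section II contains notation and two elementary lemmas, and Section III describes the algorithm and the assumptions. The main theorem is proved in Section IV. The statements which concern a single chain are verified in the Appendix.

## II. Markov Chains and Decision Processes

### A. Markov Chains

The state space $\mathbf X$ carries a countably generated $\sigma$-field, and all sets and functions are measurable. We write $\mu(f)=\int f\,d\mu$ and $(f\otimes\mu)(x,A)=f(x)\mu(A)$. Inequalities between functions hold at every point, and "decreasing" is meant in the weak sense.

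Let $\mathbf\Phi$ be a Markov chain with transition kernel $P$. Its *resolvent* is $K=\sum_{t\ge0}2^{-(t+1)}P^t$. Since $2K=I+PK$, we have
$$(P-I)Kf=Kf-f \tag{1}$$
whenever $f\ge0$ and $Kf$ is finite valued.

Given a cost $c\colon\mathbf X\to[1,\infty)$ and a set $A$, let $\tau_A=\min\{t\ge1:\Phi_t\in A\}$ and $L_Af=P(\mathbf 1_{A^c}f)$. Define
$$R_A(x):=\mathbf E_x\Big[\sum_{t=0}^{\tau_A-1}c(\Phi_t)\Big]=\sum_{t=0}^\infty L_A^tc\,(x). \tag{2}$$
The chain is *$\psi$-irreducible* if $\psi(A)>0$ holds exactly when $K(x,A)>0$ for every $x$. For such a chain, a set is *$c$-regular* if $R_A$ is bounded on it whenever $\psi(A)>0$. The chain is *$c$-regular* if countably many such sets cover $\mathbf X$.

We take the following facts from [14, chs. 10, 11, and 14]. A $c$-regular chain has a unique invariant probability $\pi$, which has the same null sets as $\psi$. Moreover $\pi(c)<\infty$, and $\pi(c)$ is the long-run average expected cost from every initial state.

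The next lemma is the only comparison principle used in the paper.

*Lemma 2.1:* Let $L$ be a nonnegative kernel, let $g\ge0$, and put $z=\sum_{t\ge0}L^tg$. Then $z=g+Lz$. If $v\ge0$ and $g+Lv\le v$, then $z\le v$.

*Proof:* The partial sums satisfy $z_0=0$ and $z_{m+1}=g+Lz_m$. Monotone convergence gives the equation, and induction gives $z_m\le v$. □

*Lemma 2.2:* Let $g$ and $v$ be finite valued and bounded from below.

1) If $g+Pv\le v$, then $Kg+Kv\le v$.
2) If $Kg+Kv=v$, then $g+Pv=v$.

*Proof:* After adding a constant to $v$ we may assume that $v\ge0$ and $g+v\ge0$. Apply Lemma 2.1 to the kernel $\frac12P$ and the function $\frac12(g+v)$, for which $z=K(g+v)$. The hypothesis of 1) says that $\frac12(g+v)+\frac12Pv\le v$, so $z\le v$. In 2) we have $z=v$, and the equation $z=\frac12(g+v)+\frac12Pz$ is the assertion. □

### B. MDP's

An MDP is specified by admissible action sets $\mathcal A(x)$, transition laws $P_a(x,\cdot)$, and a one-step cost $c(x,a)\in[1,\infty)$, with the usual joint measurability. A *policy* is a measurable map $w$ with $w(x)\in\mathcal A(x)$. It determines the kernel $P_w(x,\cdot)=P_{w(x)}(x,\cdot)$ and the cost $c_w(x)=c(x,w(x))$.

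The policy is *regular* if its chain is $c_w$-regular. For a sequence of policies $w_n$ we write $P_n$, $K_n$, $c_n$, and $\pi_n$ for the associated objects.

## III. The Policy Iteration Algorithm

The policy iteration algorithm (PIA) starts from a regular policy $w_0$ with cost $\eta_0=\pi_0(c_0)$. At stage $n$ it solves Poisson's equation
$$c_n+P_nh_n=h_n+\eta_n,\qquad \eta_n=\pi_n(c_n). \tag{3}$$
For $n\ge1$, the policy $w_n$ is obtained from the preceding stage through
$$w_n(x)\in\arg\min_{a\in\mathcal A(x)}\,[c(x,a)+P_ah_{n-1}(x)]. \tag{4}$$
Comparing $w_n(x)$ with the action $w_{n-1}(x)$ gives
$$c_n+P_nh_{n-1}\le h_{n-1}+\eta_{n-1}. \tag{5}$$

We assume that there are a constant $\lambda>\eta_0$, a set $S$, a constant $\delta>0$, and a probability $\nu$ for which the following hold. Conditions A2) and A3) refer to $w_0$, and to each $w_n$ obtained through (4) from an iterate $h_{n-1}$ which is bounded from below.

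A1) If the PIA yields a solution $h_{n-1}$ of Poisson's equation which is bounded from below, then (4) has a measurable solution.

A2) The function $K_nc_n$ is finite valued, and $K_nc_n\ge\lambda$ on $S^c$.

A3) $K_n(x,\cdot)\ge\delta\nu(\cdot)$ for each $x\in S$.

Assumptions A1)–A3) of [12] are a special case. There $\mathbf X$ is a locally compact separable metric space, and $\infty>K_nc_n\ge\underline c$ for a function $\underline c$ with precompact sublevel sets. The minorization is imposed, for all $n\ge0$, on $S=\{\underline c\le2\eta_0\}$. Our conditions then hold with $\lambda=2\eta_0$. We make no use of topology, and A2) is a condition of the near-monotone type studied by Borkar [2].

Put $s=\delta\mathbf 1_S$. By A3) the kernel $Q_n=K_n-s\otimes\nu$ is nonnegative. The version of the relative value function considered in [12, eq. (34)] is
$$h_n=G_nK_n(c_n-\eta_n),\qquad G_n:=\sum_{t=0}^\infty Q_n^t. \tag{6}$$
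The two properties to be established for it are the following.

P1) *Lower bound*: For some finite $N>0$, $\ \inf_{x,n}h_n(x)>-N$.

P2) *Almost decreasing property*: There are positive numbers $\alpha_n\downarrow1$ and $\beta_n\downarrow0$ such that $g_n=\alpha_nh_n+\beta_n$ is decreasing in $n$.

## IV. Convergence for General Processes

### A. Poisson's Equation as a Total Cost Equation

Fix one policy and drop the subscript $n$. We suppose throughout this subsection that
$$Kc<\infty,\qquad Kc\ge\lambda\ \text{ on }S^c,\qquad Q:=K-s\otimes\nu\ge0. \tag{7}$$
Let $N=\lambda/\delta$, and define
$$M:=K+N^{-1}(Kc-\lambda)\otimes\nu. \tag{8}$$
Since $s=\lambda\mathbf 1_S/N$, this can be written as
$$M=Q+r\otimes\nu,\qquad r:=N^{-1}(Kc-\lambda\mathbf 1_{S^c}). \tag{9}$$
By (7) we have $0\le r\le Kc/N$, and so $M\ge Q\ge0$. The correction in (8) is negative only on $S$, where the minorization absorbs it. We may therefore define
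$$u:=\sum_{t=0}^\infty M^t1, \tag{10}$$
a function with values in $[1,\infty]$ which satisfies $u=1+Mu$.

To any finite-valued, $\nu$-integrable function $v\ge1$ we attach the *pair* $(h,\eta)$ given by
$$\eta=\lambda-\frac{N}{\nu(v)},\qquad h=(\lambda-\eta)v-N. \tag{11}$$
Then $\eta<\lambda$, $h\ge-N$, and $\nu(h)=0$. *The pair does not depend on the policy.* From (8) and the relation $(\lambda-\eta)\nu(v)=N$,
$$(\lambda-\eta)Mv=(Kh+N)+(Kc-\lambda).$$
This gives the identity on which the paper rests:
$$(\lambda-\eta)\,(1+Mv-v)=Kc+Kh-h-\eta. \tag{12}$$

Suppose that $u$ is finite valued and $\nu$-integrable, and take $v=u$. The left side of (12) vanishes, so Lemma 2.2 shows that the pair of $u$ solves Poisson's equation:
$$Kc+Kh=h+\eta,\qquad c+Ph=h+\eta. \tag{13}$$
The next result identifies this solution with the one in (3) and (6), and its second part serves to start the algorithm. The proof is in the Appendix.

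*Theorem 4.1:* Suppose that (7) holds.

1) If $u$ is finite valued and $\nu$-integrable, then the chain is $c$-regular, and the pair of $u$ satisfies $\eta=\pi(c)$ and $h=GK(c-\eta)$, where $G=\sum_{t\ge0}Q^t$.
2) If the chain is $c$-regular and $\pi(c)<\lambda$, then $u$ is finite valued and $\nu$-integrable.

### B. Stability and Convergence of the PIA

We can now prove the main result, which contains [12, Th. 4.4].

*Theorem 4.2:* Suppose that $w_0$ is regular and that A1)–A3) hold, and let $N=\lambda/\delta$. Then for each $n$ the PIA admits a solution $(w_n,h_n,\eta_n)$, with $w_n$ regular and $h_n$ given by (6). The costs $\eta_n$ decrease to a limit $\eta_\infty$, and
$$1\le\frac{h_n+N}{\lambda-\eta_n}\le\frac{h_{n-1}+N}{\lambda-\eta_{n-1}},\qquad n\ge1. \tag{14}$$
Property P1) holds with this $N$, and P2) holds with
$$\alpha_n=\frac{\lambda-\eta_\infty}{\lambda-\eta_n},\qquad\beta_n=N(\alpha_n-1)+2^{-n}. \tag{15}$$

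*Proof:* Let $M_n$ and $u_n$ be defined by (8) and (10) for the policy $w_n$. We show by induction that $w_n$ exists and that $u_n$ is finite valued and $\nu$-integrable. Once this is known for a given $n$, (13) and Theorem 4.1, part 1), show that $w_n$ is regular and that the pair $(h_n,\eta_n)$ of $u_n$ satisfies (3) and (6).

The case $n=0$ is Theorem 4.1, part 2). Suppose that the claim holds for $n-1$. Since $h_{n-1}\ge-N$, a policy $w_n$ exists by A1), and it satisfies (7) by A2) and A3). Lemma 2.2 turns (5) into
$$K_nc_n+K_nh_{n-1}\le h_{n-1}+\eta_{n-1}.$$
By (12), applied to the policy $w_n$ and the function $v=u_{n-1}$, this says that
$$1+M_nu_{n-1}\le u_{n-1}.$$
Lemma 2.1 gives $u_n\le u_{n-1}$, which completes the induction and proves (14).

The formula $\eta_n=\lambda-N/\nu(u_n)$ shows that $\eta_n$ decreases, and $\eta_n\ge1$ because $c\ge1$. From $u_n\ge1$ we get $h_n\ge-N+\lambda-\eta_0$, which is P1). Finally, the numbers in (15) satisfy $\alpha_n\downarrow1$ and $\beta_n\downarrow0$, and
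$$\alpha_nh_n+\beta_n=(\lambda-\eta_\infty)u_n-N+2^{-n}$$
is decreasing in $n$. This is P2). □

The term $2^{-n}$ serves only to make $\beta_n$ strictly positive. Since $u_n$ and $\eta_n$ are monotone and bounded from below, $h_n$ converges pointwise to a finite limit. In the setting of [12], where $\lambda=2\eta_0$, (14) also gives
$$0\le h_n+N\le\frac{2\eta_0-\eta_n}{2\eta_0-\eta_m}\,(h_m+N)\le2(h_m+N),\qquad m\le n. \tag{16}$$
These are the growth bounds announced in [12, Sec. I], with an absolute constant.

A simple example explains the denominator in (14). Let $\mathbf X=\{0,\dots,\ell\}$. From $x\ge1$ the chain moves to $x-1$ at cost $\kappa>4$. At $0$ there are two actions, with costs $2$ and $1$, and both leave the state unchanged. If $w_0$ uses the first action, then $w_1$ uses the second, so that $\eta_0=2$ and $\eta_1=1$. We have
$$K_n(x,\{0\})=2^{-x},\qquad K_nc_n(x)=\kappa-(\kappa-\eta_n)2^{-x}.$$
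The assumptions therefore hold with $\lambda=4$, $\delta=(\kappa-4)/(\kappa-1)$, $S=\{x:2^{-x}\ge\delta\}$, and $\nu$ the point mass at $0$.

Here $h_n(x)=(\kappa-\eta_n)x$, which *increases* as the policy improves. On letting $\ell\to\infty$ and then $\kappa\downarrow4$, the ratio $(h_1(\ell)+N)/(h_0(\ell)+N)$ tends to $3/2=(\lambda-\eta_1)/(\lambda-\eta_0)$. Thus the first factor in (16) cannot be lowered in general.

## V. Conclusions and Extensions

Under A1)–A3), and from a regular initial policy, the PIA generates a decreasing sequence of total cost functions for the kernels (8). Two remarks delimit the result.

1) The minimization (4) was used only through (5). Theorem 4.2 therefore applies to any sequence of policies satisfying (5), A2), and A3), including schemes which improve the policy on only part of the state space.
2) As with [12, Th. 4.4], the conclusion is convergence and not optimality. Additional hypotheses under which the limit solves the optimality equation and yields an optimal policy are given in [12, Sec. V].

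## Appendix: Poisson's Equation

We prove Theorem 4.1, assuming (7) throughout. Note that $s\le1$, because $1-s=Q1\ge0$.

*Proof of Part 1):* Let $(h,\eta)$ be the pair of $u$.

*Regularity.* From $u=1+Mu\ge1+Qu$ we obtain $Ku\le u-1+\nu(u)s$. Hence $V:=h+N+\lambda Ku$ is finite valued and nonnegative. By (1), (13), and the bound $\eta<\lambda$,
$$(P-I)V=\eta-c+\lambda(Ku-u)\le-c+\lambda\nu(u)s. \tag{17}$$

Let $\psi=\nu K$, fix a set $A$ with $\psi(A)>0$, and put $b=\lambda\nu(u)/\psi(A)$. The minorization gives $K^2\mathbf 1_A\ge\psi(A)s$, so the last term in (17) is at most $bK^2\mathbf 1_A$. The function $f=K\mathbf 1_A+K^2\mathbf 1_A$ takes values in $[0,2]$, and (1) gives $(P-I)f=K^2\mathbf 1_A-\mathbf 1_A$. Consequently $W:=V+b(2-f)\ge0$ satisfies
$$c+PW\le W+b\mathbf 1_A.$$
Since $L_A(W+b\mathbf 1_A)\le PW$, Lemma 2.1 and (2) yield
$$R_A\le W+b\mathbf 1_A\le V+3b. \tag{18}$$

In particular $\mathbf E_x[\tau_A]<\infty$, so that $K(x,A)>0$ for every $x$. Conversely, any set with this last property has positive measure under $\psi=\nu K$. The chain is thus $\psi$-irreducible. By (18) the sublevel sets of $V$ are $c$-regular, and they cover $\mathbf X$.

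*The formula for $h$.* Because $Q\le M$ and $u$ is finite valued,
$$0\le Q^mu\le M^mu=\sum_{t\ge m}M^t1\to0,\qquad m\to\infty.$$
Both $1$ and $|h|$ are bounded by multiples of $u$, so $Q^m1\to0$ and $Q^mh\to0$ pointwise. Since $\nu(h)=0$, the first equation in (13) reads $h=K(c-\eta)+Qh$. Iteration gives $h=GK(c-\eta)$. The series converges absolutely, since $G1\le u$ and hence $GKc=h+\eta G1<\infty$.

*The formula for $\eta$.* The invariant probability satisfies $\pi=\pi K=\pi(s)\nu+\pi Q$. On iterating, and noting that $\pi(Q^m1)\to0$ by bounded convergence, we find that $\pi=\pi(s)\,\nu G$. Therefore
$$\pi(c)=\pi(Kc)=\pi(s)\,\nu(h+\eta G1)=\eta\,\pi(s)\,\nu(G1)=\eta.\qquad\square$$

*Proof of Part 2):* Put $\gamma=(\lambda-\pi(c))/N>0$. By (8) we have $\pi=\gamma\nu+\pi M$. Iteration gives $\pi\ge\gamma\sum_{t\ge0}\nu M^t$, and so $\nu(u)\le1/\gamma$.

It remains to show that $u$ is finite at every point. Since $\pi(Kc)<\lambda$, (7) forces $\pi(S)>0$. Hence there is a $c$-regular set $A\subset S$ with $\pi(A)>0$. The function $R_A$ is finite valued, and $R_A\le b\delta$ on $A$ for some constant $b$. With $V=\mathbf 1_{A^c}R_A$ we have
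$$c+PV=R_A\le V+bs.$$
Lemma 2.2 then gives $Kc+KV\le V+bKs$.

Let $W=V+b(2-s)$, so that the last inequality becomes $Kc+KW\le W+bs$. Since $W\ge b$, we also have $KW=QW+\nu(W)s\ge QW+bs$. It follows that
$$Kc+QW\le W. \tag{19}$$

Now let $z_m$ be the partial sums of (10), with $z_0=0$, and put $d=1+\nu(u)/N$. Using (9) and the bounds $1\le Kc$ and $r\le Kc/N$,
$$z_{m+1}=1+Qz_m+r\,\nu(z_m)\le d\,Kc+Qz_m.$$
By (19) and induction, $z_m\le dW$ for all $m$. Hence $u\le dW<\infty$. □
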